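# Learning Optimal Multi-Item Mechanisms at the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples a seller needs to learn an exactly truthful mechanism whose revenue is within $\varepsilon$ of the optimum, for one buyer with independent values for $m$ items. The benchmark ranges over all mechanisms, including infinite menus of lotteries. For one item the answer has order $\varepsilon^{-2}$. For two or more, the best previous upper bound that we know of has order $\varepsilon^{-4}$ (Gonczarowski and Weinberg, 2021; Guo et al., 2021).

We show that the correct order is $\varepsilon^{-2}$. For a unit-demand buyer the sample complexity is $\widetilde\Theta(m/\varepsilon^2)$, and the upper bound extends to every bounded valuation that is Lipschitz in the sup norm. For unit-demand and additive buyers no logarithm of $1/\varepsilon$ is needed, so the sample complexity is $\Theta(\varepsilon^{-2})$ for each fixed $m$. The proof shows that near-optimality forces a payment rule to be regular at all scales, since a rule that oscillates too much can be improved by lowering prices.

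## 1 Introduction

A seller faces a buyer whose private type is a vector

$$x\sim P=P_1\times\cdots\times P_m,\qquad x\in[0,1]^m. \tag{1}$$

The marginals are arbitrary and unknown, and the seller observes $n$ independent draws from $P$. The buyer has a known valuation $v(x,o)\in[0,1]$ for each outcome $o$. Outcomes may be lotteries, and there is a null outcome of value zero. Throughout, we assume that

$$|v(x,o)-v(x',o)|\le\|x-x'\|_\infty\quad\text{for all }x,x',o. \tag{2}$$

We call the valuation *linear* if $v(x,o)=\langle x,q(o)\rangle$, where $q(o)\ge0$ and $\|q(o)\|_1\le1$. There are two main examples. For a *unit-demand* buyer, $q$ ranges over all such vectors, and $q_j$ is the probability of receiving item $j$. For an *additive* buyer, with values and prices divided by $m$, the vector $q$ ranges over $[0,1/m]^m$.

A *menu* is a finite set of outcome–price pairs $(o,p)$, with $p\in[0,1]$, that contains the null outcome at price zero. The buyer chooses an entry maximizing $v(x,o)-p$. Ties go to the higher price, and then follow a fixed order. Every menu is an incentive compatible (IC) and individually rational (IR) mechanism. We write $\mathrm{Rev}(P)$ for the supremum of expected revenue over menus, which equals the supremum over all IC and IR mechanisms (Remark 1).

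The *sample complexity* $n^*(\varepsilon,\delta)$ is the least $n$ for which some learner, for every $P$ in (1), returns an IC and IR mechanism of revenue at least $\mathrm{Rev}(P)-\varepsilon$ with probability at least $1-\delta$.

### 1.1 Review: discretization and discounting

The existing analysis has two steps.

- Moving a type by $h$ can change its payment drastically. However, if all prices are lowered by a fraction $\tau$, the revenue lost is $O(\tau+h/\tau)$. Types may therefore be rounded to a lattice of spacing $h\asymp\varepsilon^2$.
- A product distribution with $1/h$ values per coordinate can be learned to total variation distance $\varepsilon$ from $O(m/(h\varepsilon^2))$ samples.

Together these give $O(m/\varepsilon^4)$ samples. The second step cannot be improved for general optimization problems over product distributions (Guo et al., 2021, Theorem 2), so a faster rate must use more about mechanisms.

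### 1.2 The discounted empirical menu

We analyze the natural plug-in learner. Let $\widehat P$ be the product of the $m$ empirical marginals. The learner finds a nearly optimal menu for $\widehat P$ and multiplies its prices by $1-\varepsilon/2$. For a unit-demand buyer, our upper and lower bounds give

$$c\,\frac{m+\log(1/\delta)}{\varepsilon^2}\le n^*(\varepsilon,\delta)\le C\,\frac{m+\log(1/\delta)}{\varepsilon^2}\,\log^3\!\big(e\min\{m,1/\varepsilon\}\big) \tag{3}$$

for all sufficiently small $\varepsilon,\delta$. Here and below, $c,C>0$ are universal constants that may change from line to line.

The improvement arises as follows. At resolution $h$, the Hellinger distance between $\widehat P$ and $P$ is about $\sqrt{m/(nh)}$. The error that first appears at this resolution acts only on the oscillation of the payment rule within cubes of side $h$. For a nearly optimal menu, that oscillation has $L^2$ norm about $\sqrt h$. The product is $\sqrt{m/n}$ at every resolution, and only logarithmically many resolutions matter.

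### 1.3 Related work

Gonczarowski and Weinberg (2021) proved that polynomially many samples suffice to learn nearly optimal multi-item mechanisms, with exact truthfulness for one buyer. The closest work to ours is Guo et al. (2021). They obtain $O(m\varepsilon^{-4}\log(1/\delta))$ samples for a unit-demand buyer. For an additive buyer they state $O(m^2\varepsilon^{-4}\log(1/\delta))$ for normalized revenue, and $\widetilde O(m^4\varepsilon^{-4})$ for total revenue.

Guo et al. reach the rate $\varepsilon^{-2}$, up to logarithms, in each of their other applications, using a monotonicity property. That route is unavailable here, since optimal multi-item revenue can fall when values rise (Hart and Reny, 2015). Without independence, exponentially many samples can be necessary (Dughmi et al., 2014).

**Single parameters and simple mechanisms.** Nearly tight bounds are known for one item (Huang et al., 2018), for single-parameter auctions (Guo et al., 2019), and for item pricing to a unit-demand buyer (Teng and Wang, 2025). Morgenstern and Roughgarden (2016) and Cai and Daskalakis (2017) learn simple multi-item mechanisms that earn a constant fraction of the optimum.

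**Continuity of revenue.** The discounting argument is usually attributed to Nisan; see Balcan et al. (2005). It underlies the square-root continuity bounds of Rubinstein and Weinberg (2015), Brustle et al. (2020), and Hart and Nisan (2025). Proposition 1 is a version of this known argument. Our contribution is to apply it at all discount levels to obtain regularity of nearly optimal menus.

**Multiscale and total variation methods.** Comparing measures along nested partitions is classical (Dudley, 1969; Weed and Bach, 2019). Proposition 3 and Theorem 3 also use a technique from total variation denoising on lattices: univariate variations are summed over axis-parallel lines, and this $L^1$ quantity is paired with a sup-norm bound on the noise (Hütter and Rigollet, 2016; Sadhanala et al., 2021).

### 1.4 Summary and outline

- Section 2 bounds the oscillation of nearly optimal payment rules, on cubes and on lines.
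- Section 3 gives a deterministic theorem for transferring a menu between distributions that are close at every resolution.
- Section 4 derives the upper and lower bounds on sample complexity.
- Section 5 describes what remains open.

The proofs are collected in Appendix A.

## 2 Basic properties

### 2.1 Discounts

Fix a menu. For $\gamma\ge0$, let $(o_\gamma(x),p_\gamma(x))$ be the entry maximizing $v(x,o)-(1-\gamma)p$, with ties broken as above. Thus $p_\gamma$ is the *list price* of the entry chosen under discount $\gamma$. For $\gamma\le1$, the discounted menu earns $(1-\gamma)\mathbb E_\mu p_\gamma$ under a distribution $\mu$. Larger $\gamma$ will appear only in the analysis.

**Proposition 1.** *Let $\gamma\ge0$ and $\tau>0$. For types $x,x'$, write $o=o_\gamma(x)$, $o'=o_\gamma(x')$, and*

$$\Delta=v(x,o)-v(x,o')+v(x',o')-v(x',o).$$

*Then $0\le\Delta\le2\|x-x'\|_\infty$ and*

$$p_{\gamma+\tau}(x)\ge p_\gamma(x')-\Delta/\tau. \tag{4}$$

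*Moreover, every distribution $\mu$ satisfies*

$$\mathbb E_\mu p_\gamma\le\mathrm{Rev}(\mu)+\gamma. \tag{5}$$

Taking $x=x'$ shows that $p_\gamma(x)$ is nondecreasing in $\gamma$. We measure suboptimality by the *slack*

$$r_\mu(\gamma)=\mathrm{Rev}(\mu)+\gamma-\mathbb E_\mu p_\gamma\ge0.$$

Applying (5) at $\gamma+\tau$ gives

$$\mathbb E_\mu[p_{\gamma+\tau}-p_\gamma]\le r_\mu(\gamma)+\tau\quad\text{for all }\tau>0. \tag{6}$$

Inequality (4) says that oscillation in $x$ forces growth in $\gamma$, and (6) limits that growth.

### 2.2 Oscillation on cubes

The *cubes of level $\ell$* form the dyadic partition of $[0,1]^m$ with side $2^{-\ell}$. If $\mu$ and $\nu$ give the same mass to each such cube, then coupling them within cubes and using (4) yields

$$\mathbb E_\nu p_{\gamma+\tau}\ge\mathbb E_\mu p_\gamma-2^{1-\ell}/\tau. \tag{7}$$

**Remark 1.** Finite menus lose nothing. If an IC and IR mechanism has negative payments, we may raise all payments by a constant until their infimum is zero. This preserves IC, and it preserves IR because $v\ge0$. Now choose from each cube of level $\ell$ a type whose payment is within $\tau$ of the supremum on that cube. Offer only the entries of these types and the null entry, at discount $\tau$. By (4), the revenue falls by at most $2\tau+2^{1-\ell}/\tau$, which can be made arbitrarily small.

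**Proposition 2.** *Let $h=2^{-\ell}$. Let $U(x)$ be the maximum of $p_\gamma$ on the cube of level $\ell$ containing $x$, and put $D=U-p_\gamma$. For every distribution $\mu$ and all $t,b>0$,*

$$\mathbb E_\mu(D-t)_+\le r_\mu(\gamma)+\frac{2h}{t},\qquad \mathbb E_\mu\min\{D,b\}^2\le2b\,r_\mu(\gamma)+4h(\ell+1).$$

### 2.3 Oscillation on lines

For linear valuations, the allocation of item $j$ is monotone along each line in direction $j$, so it has total variation at most one there. This leads to a second regularity bound.

Let $T:(0,1]^m\to[0,1]^m$ apply the quantile function of $P_j$ in each coordinate $j$. It maps Lebesgue measure to $P$. Let $\Pi_\ell$ denote Lebesgue averaging over cubes of level $\ell$.

**Proposition 3.** *Suppose that the valuation is linear, and fix $\gamma\ge0$ and $\ell\ge0$.*

*(a) Divide any axis-parallel line in $(0,1]^m$ into its dyadic segments $I_1,\dots,I_{2^\ell}$. For every $\tau>0$,*

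$$\sum_i\ \sup_{\xi,\xi'\in I_i}\big(p_\gamma(T\xi')-p_{\gamma+\tau}(T\xi)\big)_+\le\tau^{-1/2}.$$

*(b) The function $f=p_\gamma\circ T$ satisfies*

$$\|f-\Pi_\ell f\|_1\le2m\big(r_P(\gamma)+2\cdot2^{-2\ell/3}\big).$$

**Remark 2.** Histogram noise at level $\ell$ grows like $2^{\ell/2}$. Proposition 2 offsets this growth up to a logarithm. The exponent $2/3$ in Proposition 3 exceeds $1/2$, which makes the contributions of the fine levels summable.

## 3 Transferring a menu between distributions

Let $\mathrm{KL}_\ell(Q\|P)$ denote the Kullback–Leibler divergence between the masses that $Q$ and $P$ assign to cubes of level $\ell$. The next theorem does not require independent coordinates.

**Theorem 1.** *Let $P,Q$ be distributions on $[0,1]^m$. Suppose that, for some $s>0$ and integer $J\ge1$,*

$$\mathrm{KL}_\ell(Q\|P)\le s^2\,2^{\min\{\ell,J\}}\quad\text{for all }\ell\ge1. \tag{8}$$

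*Put $\eta=sJ^{3/2}$. Then $\mathrm{Rev}(Q)\le\mathrm{Rev}(P)+C\eta$. Moreover, for every menu and every $\gamma\ge0$,*

$$\mathrm{Rev}(P)-\mathbb E_Pp_{\gamma+9\eta}\le C\Big[\big(\mathrm{Rev}(P)+\gamma-\mathbb E_Qp_\gamma\big)_++\eta\Big].$$

**Remark 3.** Under (8), a direct total variation bound gives an error of order $s2^{J/2}$. Theorem 1 replaces the exponential dependence on the number of levels by $J^{3/2}$.

## 4 Sample complexity

### 4.1 Upper bounds

Fix $\delta\in(0,1)$, and assume that

$$\sigma=\sqrt{\frac{m+\log(1/\delta)}{n}}\le1.$$

Call a menu *empirically optimal* if $\mathbb E_{\widehat P}p_0\ge\mathrm{Rev}(\widehat P)-\sigma$.

**Theorem 2.** *Assume (1) and (2), and let $\varepsilon_n=C\sigma\log^{3/2}(e/\sigma)$ for a sufficiently large universal constant $C$. With probability at least $1-\delta$, we have $|\mathrm{Rev}(\widehat P)-\mathrm{Rev}(P)|\le\varepsilon_n$, and every empirically optimal menu satisfies*

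$$(1-\gamma)\mathbb E_Pp_\gamma\ge\mathrm{Rev}(P)-2\gamma\quad\text{for all }\gamma\in[\varepsilon_n,1].$$

For linear valuations, the logarithm stops growing once $n$ is polynomially large in $m$.

**Theorem 3.** *If the valuation is linear, then Theorem 2 holds with*

$$\varepsilon_n=C\sigma\log^{3/2}\!\big(e\min\{m,1/\sigma\}\big).$$

Taking $\gamma=\varepsilon/2$ and solving $\varepsilon_n\le\varepsilon/2$ gives the following.

**Corollary 1.** *For $\varepsilon\in(0,1)$,*

$$n^*(\varepsilon,\delta)\le C\,\frac{m+\log(1/\delta)}{\varepsilon^2}\,\Lambda^3,$$

*where $\Lambda=\log(e/\varepsilon)$ in general, and $\Lambda=\log(e\min\{m,1/\varepsilon\})$ for linear valuations.*

**Remark 4.** The outcome set need not be closed under lotteries. With deterministic outcomes, the same bounds apply to learning an optimal item pricing for a unit-demand buyer, or an optimal pricing of all bundles for an additive buyer.

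### 4.2 Lower bounds

**Theorem 4.** *For a unit-demand buyer, every $m\ge1$, $\varepsilon\le1/1600$, and $\delta\le1/16$,*

$$n^*(\varepsilon,\delta)\ge c\,\frac{m+\log(1/\delta)}{\varepsilon^2}.$$

*For an additive buyer, with $\varepsilon$ measured in total revenue, $n^*(\varepsilon,\delta)\ge c\log(1/\delta)/\varepsilon^2$ in the same range.*

**Remark 5.** Corollary 1 and Theorem 4 prove (3). They also show that, for every fixed $m$, both buyers have sample complexity $\Theta(\varepsilon^{-2}\log(1/\delta))$.

### 4.3 Summary of rates

The table gives the bounds for a small constant $\delta$, with constants omitted. In the additive row, each item has value in $[0,1]$ and $\varepsilon$ is the error in total revenue, so Corollary 1 is applied at accuracy $\varepsilon/m$.

| Valuation | Earlier upper bound | Upper bound here | Lower bound |
|---|---|---|---|
| Unit-demand | $m/\varepsilon^4$ | $m\log^3(e\min\{m,1/\varepsilon\})/\varepsilon^2$ | $m/\varepsilon^2$ |
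| Additive | $\widetilde O(m^4/\varepsilon^4)$ | $m^3\log^3(em)/\varepsilon^2$ | $1/\varepsilon^2$ |
| Worst case under (2) | $m/\varepsilon^4$ | $m\log^3(e/\varepsilon)/\varepsilon^2$ | $m/\varepsilon^2$ |

The earlier bounds in the first two rows are those of Guo et al. (2021). The third follows from the argument in Section 1.1.

## 5 Discussion

We have determined how the sample complexity depends on $\varepsilon$ for unit-demand and additive buyers. For a unit-demand buyer, we have also determined its dependence on $m$ up to logarithms. Three matters remain.

### 5.1 Dependence on the number of items

We do not know whether the logarithm in (3) is necessary. For an additive buyer, the correct power of $m$ is open. Our proof does not use the concentration of the value of the grand bundle, which may help.

### 5.2 Several buyers

With several buyers, a discount changes each buyer's demand, and the resulting allocations may be jointly infeasible. Inequality (5) then has no immediate analog, and our results do not cover that setting.

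### 5.3 Computation

For unit-demand and additive buyers, an optimal menu for $\widehat P$ solves a linear program over at most $n^m$ types. The learner therefore runs in polynomial time for fixed $m$. We make no claim of efficiency when $m$ grows.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

For an entry $e=(o,p)$, write $u(x,e)=v(x,o)-(1-\gamma)p$. Let $e,e'$ be the entries chosen by $x,x'$ at discount $\gamma$. Prices cancel in the sum

$$\Delta=[u(x,e)-u(x,e')]+[u(x',e')-u(x',e)].$$

Both brackets are nonnegative, so $0\le u(x,e)-u(x,e')\le\Delta$. The upper bound on $\Delta$ follows from (2).

Let $e''$ be the choice of $x$ at discount $\gamma+\tau$. Comparing it with $e'$ gives

$$u(x,e'')+\tau p_{\gamma+\tau}(x)\ge u(x,e')+\tau p_\gamma(x').$$

Since $u(x,e'')\le u(x,e)\le u(x,e')+\Delta$, this proves (4).

For $\gamma<1$, the discounted menu is itself a menu, so $(1-\gamma)\mathbb E_\mu p_\gamma\le\mathrm{Rev}(\mu)$. Together with $p_\gamma\le1$, this gives (5). For $\gamma\ge1$, (5) is immediate. ∎

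### A.2 Proof of Proposition 2

By (4) and monotonicity in the discount,

$$p_{\gamma+\tau}\ge\max\{p_\gamma,\ U-2h/\tau\}=U-\min\{D,2h/\tau\}. \tag{9}$$

Taking $\tau=2h/t$ gives $(D-t)_+\le p_{\gamma+\tau}-p_\gamma$. The first claim follows from (6).

For the second, use $y^2=2\int_0^\infty(y-t)_+\,dt$ for $y\ge0$, together with $0\le D\le1$:

$$\mathbb E_\mu\min\{D,b\}^2\le2\int_0^{\min\{b,1\}}\min\Big\{1,\ r_\mu(\gamma)+\frac{2h}t\Big\}\,dt\le2b\,r_\mu(\gamma)+2h+4h\log(1/h).$$

The last two terms sum to at most $4h(\ell+1)$. ∎

### A.3 Proof of Proposition 3

**Part (a).** Suppose that the line has direction $j$, and write $q_j(x)$ for the $j$th coordinate of $q(o_\gamma(x))$. If $x,x'$ differ only in coordinate $j$, then

$$\Delta=(x_j-x_j')\big(q_j(x)-q_j(x')\big)\ge0.$$

Hence both $(T\xi)_j$ and $q_j(T\xi)$ are nondecreasing along the line, with values in $[0,1]$. Let $\lambda_i$ and $a_i$ be their oscillations on $I_i$. Then $\sum_i\lambda_i\le1$ and $\sum_ia_i\le1$.

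By (4), the $i$th supremum is at most

$$\min\{1,\lambda_ia_i/\tau\}\le\sqrt{\lambda_ia_i/\tau}.$$

Summing and applying Cauchy–Schwarz proves (a).

**Part (b).** Let $\Pi_{\ell,j}$ average over dyadic segments in direction $j$ only. These operators are contractions in $L^1$ with product $\Pi_\ell$. Telescoping gives

$$\|f-\Pi_\ell f\|_1\le\sum_{j=1}^m\|f-\Pi_{\ell,j}f\|_1.$$

Draw $\xi$ uniformly, and form $\xi'$ by redrawing coordinate $j$ within its dyadic segment. The pair is exchangeable, so

$$\begin{aligned}
\|f-\Pi_{\ell,j}f\|_1&\le2\,\mathbb E\big(f(\xi')-f(\xi)\big)_+\\
&\le2\,\mathbb E\big(p_\gamma(T\xi')-p_{\gamma+\tau}(T\xi)\big)_++2\,\mathbb E_P[p_{\gamma+\tau}-p_\gamma]\\
&\le2\big(2^{-\ell}\tau^{-1/2}+r_P(\gamma)+\tau\big).
\end{aligned}$$

The last line uses (a) and (6). Now take $\tau=2^{-2\ell/3}$. ∎

### A.4 Proof of Theorem 1

Choose $L$ with $2^{1-L}\le\eta^2$. For $0\le\ell\le L$, define

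$$Q_\ell=\sum_{K\text{ of level }\ell}Q(K)\,P(\,\cdot\mid K),\qquad R=\max_{0\le\ell\le L}\mathrm{Rev}(Q_\ell).$$

The sum omits cubes with $Q(K)=0$, and (8) ensures that $P(K)>0$ for the others. Note that $Q_0=P$, and that $Q_\ell$ and $Q_{\ell+1}$ agree on cubes of level $\ell$.

Let $H_\ell^2=\int(\sqrt{dQ_{\ell+1}}-\sqrt{dQ_\ell})^2$. By the chain rule,

$$H_\ell^2\le\mathrm{KL}(Q_{\ell+1}\|Q_\ell)=\mathrm{KL}_{\ell+1}(Q\|P)-\mathrm{KL}_\ell(Q\|P).$$

Set

$$s_\ell=2^{-\ell/2}H_\ell,\qquad\omega_\ell=\min\{1,2^{(J-\ell)/4}\},\qquad\tau_\ell=s\sqrt J\,\omega_\ell.$$

Then (8) gives $s_\ell\le\sqrt2\,s\,\omega_\ell^2$. Since $\sum_{\ell\ge0}\omega_\ell\le J+7\le8J$, we obtain

$$\sum_\ell\tau_\ell\le8\eta,\qquad\sum_\ell\frac{s_\ell^2}{\tau_\ell^2}\le16,\qquad\sum_\ell\Big(\frac{s_\ell^2}{\tau_\ell}+s_\ell\sqrt{\ell+1}\Big)\le C\eta. \tag{10}$$

**One level.** Fix a menu and a discount $\gamma'$. Abbreviate $\mu=Q_{\ell+1}$ and $\nu=Q_\ell$. Define $U,D$ as in Proposition 2, at discount $\gamma'$ and level $\ell$. Put $b=2^{1-\ell}/\tau_\ell$ and $G=\min\{D,b\}$.

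Because $U$ is constant on cubes of level $\ell$,

$$\mathbb E_\nu U=\mathbb E_\mu U\ge\mathbb E_\mu p_{\gamma'}+\mathbb E_\mu G.$$

Combining this with (9) gives

$$\mathbb E_\mu p_{\gamma'}-\mathbb E_\nu p_{\gamma'+\tau_\ell}\le\mathbb E_\nu G-\mathbb E_\mu G.$$

Next write $d\nu-d\mu=(\sqrt{d\nu}-\sqrt{d\mu})^2+2\sqrt{d\mu}\,(\sqrt{d\nu}-\sqrt{d\mu})$. Cauchy–Schwarz and Proposition 2 yield

$$\mathbb E_\nu G-\mathbb E_\mu G\le bH_\ell^2+2H_\ell\sqrt{\mathbb E_\mu G^2}\le\frac{2s_\ell^2}{\tau_\ell}+4s_\ell\sqrt{\frac{r_\mu(\gamma')}{\tau_\ell}+\ell+1}. \tag{11}$$

**Iteration.** Start at any level $k\le L$, with any discount $\gamma_k\ge0$. Set $\gamma_\ell=\gamma_{\ell+1}+\tau_\ell$ for $\ell<k$, and define

$$\rho_\ell=R+\gamma_\ell-\mathbb E_{Q_\ell}p_{\gamma_\ell}\ge r_{Q_\ell}(\gamma_\ell)\ge0,\qquad 0\le\ell\le k.$$

Apply (11) at $\gamma'=\gamma_{\ell+1}$, and use $4s_\ell\sqrt{\rho/\tau_\ell}\le2\tau_\ell+2s_\ell^2\rho/\tau_\ell^2$. This gives

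$$\rho_\ell\le\Big(1+\frac{2s_\ell^2}{\tau_\ell^2}\Big)\rho_{\ell+1}+3\tau_\ell+\frac{2s_\ell^2}{\tau_\ell}+4s_\ell\sqrt{\ell+1}.$$

By (10), for every menu and every starting level,

$$\rho_0\le C(\rho_k+\eta),\qquad\gamma_0\le\gamma_k+8\eta. \tag{12}$$

**Bounding $R$.** Choose $k$ with $\mathrm{Rev}(Q_k)=R$, and choose a menu earning at least $R-\eta$ under $Q_k$. With $\gamma_k=0$ we have $\rho_k\le\eta$. Thus (5) and (12) give

$$R-\mathrm{Rev}(P)\le\rho_0\le C\eta. \tag{13}$$

By (7), every menu and every $\gamma\ge0$ satisfy

$$\mathbb E_{Q_L}p_{\gamma+\eta}\ge\mathbb E_Qp_\gamma-\eta. \tag{14}$$

Taking $\gamma=0$ and using (5) shows that $\mathrm{Rev}(Q)\le R+2\eta$. With (13), this proves the first claim.

**The given menu.** Start the iteration at $k=L$, with $\gamma_L=\gamma+\eta$. By (13) and (14),

$$\rho_L\le\mathrm{Rev}(P)+\gamma-\mathbb E_Qp_\gamma+C\eta.$$

Since $\gamma_0\le\gamma+9\eta$ and $R\ge\mathrm{Rev}(P)$, monotonicity in the discount gives $\mathrm{Rev}(P)-\mathbb E_Pp_{\gamma+9\eta}\le\rho_0$. The second claim now follows from (12). ∎

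### A.5 Concentration lemmas

The first lemma is known (Devanur et al., 2016). We include its short proof.

**Lemma 1.** *With probability at least $1-\delta/4$, we have $\mathrm{Rev}(\widehat P)\ge\mathrm{Rev}(P)-2\sigma$.*

*Proof.* Fix a menu with $\mathbb E_Pp_0\ge\mathrm{Rev}(P)-\sigma$. Permuting each column of the $n\times m$ sample by a fixed permutation produces another independent sample from $P$. The quantity $\mathbb E_{\widehat P}p_0$ is the average, over all choices of these permutations, of the resulting sample means. Jensen's inequality and Hoeffding's lemma therefore give

$$\mathbb E\exp\big(t(\mathbb E_Pp_0-\mathbb E_{\widehat P}p_0)\big)\le e^{t^2/(8n)}.$$

The difference exceeds $\sigma$ with probability at most $e^{-2n\sigma^2}\le\delta/4$. ∎

We also use the following theorem of Agrawal (2020). If $\widehat\pi$ is the empirical distribution of $n$ independent draws from a distribution $\pi$ on $k$ points, then

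$$\mathbb E\exp\big(t\,\mathrm{KL}(\widehat\pi\|\pi)\big)\le(1-t/n)^{-(k-1)}\quad\text{for }0\le t<n. \tag{15}$$

In particular, a sum $Z_\ell$ of $m$ independent such divergences, each with $k\le2^\ell$, satisfies

$$\mathbb E\,e^{nZ_\ell/2}\le2^{m2^\ell}. \tag{16}$$

**Lemma 2.** *If $Z_1,\dots,Z_J$ satisfy (16), then with probability at least $1-\delta/4$ we have $Z_\ell\le4\sigma^22^\ell$ for all $\ell\le J$.*

*Proof.* By Markov's inequality, level $\ell$ fails with probability at most

$$2^{m2^\ell}e^{-2^{\ell+1}n\sigma^2}\le\delta\,e^{-1.3\cdot2^\ell}.$$

These bounds sum to less than $\delta/4$. ∎

### A.6 Proof of Theorem 2

Let $J=\lceil\log_2(2/\sigma^2)\rceil$, and define

$$Q=\sum_{K\text{ of level }J}\widehat P(K)\,P(\,\cdot\mid K).$$

This is well defined almost surely, because $P$ is a product distribution. We have $\mathrm{KL}_\ell(Q\|P)=\mathrm{KL}_{\min\{\ell,J\}}(\widehat P\|P)$.

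Divergence adds over the coordinates of product distributions, so $Z_\ell=\mathrm{KL}_\ell(\widehat P\|P)$ satisfies (16). On the event of Lemma 2, condition (8) holds with $s=2\sigma$. Also, (7) gives

$$\mathbb E_Qp_\sigma\ge\mathbb E_{\widehat P}p_0-C\sigma. \tag{17}$$

The rest of the argument uses only (8), (17) for empirically optimal menus, and the event of Lemma 1. On that event, every empirically optimal menu has $\mathbb E_Qp_\sigma\ge\mathrm{Rev}(P)-C\sigma$. With $\eta=2\sigma J^{3/2}$, Theorem 1 gives

$$\mathbb E_Pp_{\sigma+9\eta}\ge\mathrm{Rev}(P)-C\eta.$$

If $\gamma\le1$ is at least a sufficiently large constant multiple of $\eta$, monotonicity in the discount now gives

$$(1-\gamma)\mathbb E_Pp_\gamma\ge\mathbb E_Pp_\gamma-\gamma\ge\mathrm{Rev}(P)-2\gamma.$$

Finally, (17), (5), and the first claim of Theorem 1 show that

$$\mathrm{Rev}(\widehat P)\le\mathrm{Rev}(Q)+C\sigma\le\mathrm{Rev}(P)+C\eta.$$

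Lemma 1 supplies the reverse bound. Since $J\le C\log(e/\sigma)$, the theorem follows. ∎

### A.7 Proof of Theorem 3

Let $c_0$ be a small universal constant. If $\sigma>c_0m^{-24}$, then $\log(e/\sigma)\le C\log(e\min\{m,1/\sigma\})$, and Theorem 2 applies. Assume from now on that $\sigma\le c_0m^{-24}$.

We will construct $Q$ satisfying (17) and (8), with $s=2\sigma$ and $J=\lceil14\log_2(2m)\rceil$. The argument following (17) then gives the result.

**Histograms.** We may generate the samples as $T\xi^1,\dots,T\xi^n$, with the $\xi^i$ independent and uniform. Let $w_{j,\ell}$ be the histogram density of their $j$th coordinates on $2^\ell$ dyadic bins. Define

$$W_\ell(\xi)=\prod_{j=1}^mw_{j,\ell}(\xi_j),\qquad L=\Big\lceil\tfrac32\log_2(m/\sigma)\Big\rceil,\qquad t_\ell=4\sigma\sqrt{\ell2^\ell}.$$

Then $W_0=1$ and $\Pi_\ell W_{\ell+1}=W_\ell$. For small $c_0$ we have $J\le L$, and

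$$t_L\le Cm^{3/4}\sigma^{1/4}\sqrt{\log(1/\sigma)}\le Cm^{3/4}\sigma^{1/5}\le Cc_0^{1/5}m^{-4}. \tag{18}$$

In particular, we may assume that $mt_L\le1$.

By the multiplicative Chernoff bound, a given bin has $|w_{j,\ell}-1|>t_\ell$ with probability at most $2e^{-5\ell n\sigma^2}$. Moreover,

$$\sum_{\ell\ge1}2m2^\ell e^{-5\ell n\sigma^2}\le\delta/4.$$

So with probability at least $1-\delta/4$, we have $\|w_{j,\ell}-1\|_\infty\le t_\ell$ for all $j$ and all $\ell\le L$. Work on this event and that of Lemma 1. Then $\|W_\ell-1\|_\infty\le2mt_\ell$, and hence

$$\|W_{\ell+1}-W_\ell\|_\infty\le4mt_{\ell+1}\quad\text{for }\ell<L. \tag{19}$$

**From the sample to level $L$.** Fix any empirically optimal menu. Starting from the product of the empirical marginals of the $\xi^i$, replace one marginal at a time by its histogram $w_{j,L}$. Increase the discount by $\sigma/m$ at each replacement.

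An empirical marginal and its histogram have the same bin masses, each at most $2^{1-L}$. Couple them within bins and apply Proposition 3(a) on every line in direction $j$. Each replacement lowers the expected list price by at most $2^{1-L}\sqrt{m/\sigma}$. Writing $f=p_\sigma\circ T$, we conclude that

$$\int fW_L\ge\mathbb E_{\widehat P}p_0-2\sigma\ge\mathrm{Rev}(P)-5\sigma. \tag{20}$$

**From level $L$ to level $J$.** Put $r=r_P(\sigma)$. Since $\Pi_\ell(W_{\ell+1}-W_\ell)=0$,

$$\int f\,(W_{\ell+1}-W_\ell)=\int(f-\Pi_\ell f)(W_{\ell+1}-W_\ell).$$

Proposition 3(b) and (19) now give, for $0\le k\le L$,

$$\Big|\int f\,(W_L-W_k)\Big|\le8m^2\sum_{\ell=k}^{L-1}\big(r+2\cdot2^{-2\ell/3}\big)t_{\ell+1}\le C_1m^2\big(t_Lr+\sigma2^{-k/7}\big). \tag{21}$$

Here $C_1$ is universal. We used $\sum_{\ell\le L}t_\ell\le Ct_L$ and $\sum_{\ell\ge k}\sqrt{\ell+1}\,2^{-\ell/6}\le C2^{-k/7}$. By (18), we may choose $c_0$ so that $C_1m^4t_L\le1/2$.

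First take $k=0$. Since $r=\mathrm{Rev}(P)+\sigma-\int f$, inequalities (20) and (21) give

$$r\le6\sigma+r/2+C_1m^2\sigma.$$

Thus $r\le Cm^2\sigma$. Next take $k=J$. Because $m^22^{-J/7}\le1$, the right side of (21) is at most $C\sigma$.

Let $Q$ be the image under $T$ of the distribution with density $W_J$. Together with (20), the last bound proves (17).

**The divergence condition.** The distribution $Q$ is a product. Write $Q^j$ for its $j$th marginal. Let

$$Z_J=\sum_{j=1}^m\int w_{j,J}\log w_{j,J}.$$

This is a sum of independent multinomial divergences, so it satisfies (16). By data processing, $\mathrm{KL}_\ell(Q\|P)\le Z_J$ for every $\ell$.

For $\ell<J$, let $Z_\ell=\mathrm{KL}_\ell(Q\|P)$. Redraw each $\xi^i_j$ independently and uniformly within its bin of level $J$, and apply the quantile function. This produces $n$ independent draws from $P_j$. Their empirical distribution has conditional expectation $Q^j$, given the original $\xi^i$.

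Convexity of divergence, Jensen's inequality, and (15) therefore give

$$\mathbb E\exp\Big(\frac n2\,\mathrm{KL}_\ell(Q^j\|P_j)\Big)\le2^{2^\ell}.$$

By independence across $j$, the variable $Z_\ell$ satisfies (16). Lemma 2 now gives (8) with $s=2\sigma$.

The three events used do not depend on the choice of empirically optimal menu. Their total failure probability is at most $3\delta/4$. ∎

### A.8 Proof of Theorem 4

We use types in $\{0,1/2,1\}^m$. For such a type, write $A=\{j:x_j=1/2\}$ and $B=\{j:x_j=1\}$. For nonempty $S\subseteq\{1,\dots,m\}$, define

$$c_S=P(A=S,\ B=\varnothing)-P(B=S).$$

**An upper bound for every mechanism.** Let $z_S\in[0,1]$ be the probability that the type with $A=S$ and $B=\varn\!$ receives an item in $S$. By IR, this type pays at most $z_S/2$. Any type with $B=S$ can imitate it and obtain utility at least $z_S/2$. By IC, such a type pays at most $1-z_S/2$. The zero type pays at most zero. Therefore

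$$\text{revenue}\le P(B\ne\varnothing)+\frac12\sum_{S\ne\varnothing}c_Sz_S. \tag{22}$$

**Menus attaining the bound.** Given $z_1^*,\dots,z_m^*\in\{1/2,1\}$, offer the null entry and the following entries:

- item $j$ with probability $z_j^*$, at price $z_j^*/2$;
- item $j$ with certainty, at price $1-z_j^*/2$;
- the uniform lottery over any two distinct items, at price $1/2$.

If $B=\varnothing$, the maximum utility is zero. A type with $A=\{j\}$ attains it at price $z_j^*/2$, and a type with $|A|\ge2$ attains it at price $1/2$.

If $B=\{j\}$, every pair lottery gives utility at most $1/4$. The maximum utility is thus $z_j^*/2$, attained at price $1-z_j^*/2$. If $|B|\ge2$, the maximum utility is $1/2$, attained at price $1/2$.

This menu therefore earns at least the right side of (22), evaluated at $z_{\{j\}}=z_j^*$ and $z_S=1$ for $|S|\ge2$.

**The distributions.** Set

$$\kappa=400\varepsilon\le\frac14,\qquad\alpha=\frac1m,\qquad\beta=\alpha(1+\alpha)^{-(m-1)}.$$

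For $\theta\in\{-1,1\}^m$, give the values $0,1/2,1$ of coordinate $j$ probabilities proportional to $1$, $\alpha$, and $\beta(1+\kappa\theta_j)$. Let $N_\theta$ be the product of the normalizing constants. Then $N_\theta\le e^{9/4}<10$, and direct calculation gives

$$c_S=\frac{\alpha^{|S|}}{N_\theta}\Big[1-(1+\alpha)^{-m(|S|-1)}\prod_{j\in S}(1+\kappa\theta_j)\Big].$$

Thus $c_{\{j\}}=-\kappa\theta_j/(mN_\theta)$. For $|S|\ge2$ we have $c_S\ge0$, because $(1+\alpha)^m\ge2$ and $(5/4)^{|S|}\le2^{|S|-1}$.

Choose $z_j^*=1$ if $\theta_j=-1$, and $z_j^*=1/2$ otherwise. Comparing the menu above with (22), every mechanism satisfies

$$\mathrm{Rev}(P)-\text{revenue}\ge\frac{\kappa Y}{2N_\theta},\qquad Y=\frac1m\sum_{j=1}^m\theta_j\big(z_{\{j\}}-z_j^*\big). \tag{23}$$

**Testing.** Changing $\theta_j$ leaves the conditional law of $x_j$ on $\{0,1/2\}$ unchanged. Let $b_+,b_-$ be the two probabilities of $x_j=1$. Then $|b_+-b_-|\le2\kappa\beta$ and $\beta/4\le b_-\le1/2$. The divergence per sample is therefore at most

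$$\frac{(b_+-b_-)^2}{b_-(1-b_-)}\le\frac{32\kappa^2}{m}.$$

If $n\le m/(256\kappa^2)$, Pinsker's inequality shows that changing $\theta_j$ moves the law of the sample by at most $1/4$ in total variation.

Draw $\theta$ uniformly, and let the $z_S$ come from the output of any learner. Conditioning on the other signs gives $\mathbb E[\theta_jz_{\{j\}}]\ge-1/8$. Also $\mathbb E[-\theta_jz_j^*]=1/4$, so $\mathbb EY\ge1/8$.

Since $Y\le1$, we have $Y\ge1/16$ with probability at least $1/15>\delta$. On this event, the loss in (23) is at least $\kappa/320>\varepsilon$. Hence $n^*(\varepsilon,\delta)\ge cm/\varepsilon^2$.

**Dependence on $\delta$.** We finish with the standard one-item example, which applies to both buyers. Give every item but the first value zero. Let $x_1\in\{1/2,1\}$ with $P(x_1=1)=(1\pm\kappa')/2$, where $\kappa'=5\varepsilon$.

Write $z=z_{\{1\}}$. The bound (22) is attained at $z=0$ and $z=1$ by posting prices $1$ and $1/2$. The losses under the two distributions are thus at least $\kappa'z/2$ and $\kappa'(1-z)/2$, respectively. A mechanism with loss at most $\varepsilon$ identifies the sign, by comparing $z$ with $1/2$.

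The divergence per sample is at most $3\kappa'^2$. The Bretagnolle–Huber inequality then gives $2\delta\ge\tfrac12e^{-3n\kappa'^2}$, so $n\ge c\log(1/\delta)/\varepsilon^2$. Combining the two lower bounds completes the proof. ∎
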